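\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\X{{\mathcal X}}
\def\cH{{\mathcal H}}
\def\cL{{\mathcal L}}
\def\cG{{\mathcal G}}
\def\cS{{\mathcal S}}
\def\given{{\,|\,}}
\def\avg{\mathop{\rm avg}\nolimits}
\let\hat\widehat
\let\tilde\widetilde

\title{Graph-Valued Regression in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-valued regression, the conditional independence graph $G(x)$
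of a Gaussian response $Y\in\R^p$ depends on covariates $x\in\R^d$. One
seeks the $m$ graphs that occur and the cells on which they occur.
Searching over all tree partitions is infeasible for large $d$, and
greedy splitting can fail. We show that when the union of the graphs
has bounded degree, the graphs and any tree partition can be recovered
exactly in polynomial time, under standard eigenvalue, edge-strength
and cell-probability bounds. The sample size is logarithmic in $d$ and
$p$. No condition on marginal signals or genericity is needed, and the
mean and the nonzero precision entries may vary arbitrarily inside a
cell. The main tool is a nearly unbiased estimator, from one response,
of the indicator of an entire graph. Its magnitude is polynomial in $m$
and independent of $p$. The condition on the union cannot be dropped.
If only the individual graphs have bounded degree, statistical query
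algorithms need complexity $m^{\Omega(\log m)}$, which matches
exhaustive search.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a response $Y\in\R^p$ is Gaussian given a covariate vector
$X=x\in\X\subset\R^d$, and write $G(x)$ for its conditional independence
graph. If $G_1,\ldots,G_m$ are the distinct values of $G(\cdot)$, the
\emph{cells} $\X_j=\{x:G(x)=G_j\}$ partition $\X$. \citet{LCLW}
introduced the problem of estimating the cells and their graphs from a
sample, and named it graph-valued regression. Their Go-CART estimators
optimize over all dyadic trees and, when the parameters are piecewise
constant, are shown to find a refinement of the true partition. This
optimization is infeasible for large $d$, so they also proposed a greedy
version, for which they gave no guarantee.

We ask whether any efficient procedure solves the problem. Ordinary
decision trees suggest that none does. The best general algorithm for
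trees with $m$ leaves takes time $d^{O(\log m)}$ \citep{EH}, and
polynomial time is impossible under a subexponential lattice assumption
\citep{Vardi}. But the hard instances repeat two labels on many leaves,
whereas different cells have different graphs by definition. If the
graph of each observation were visible, the tree would be easy to find,
since any two leaves are separated by a single split. The obstacle is
that each graph is seen only through one Gaussian draw. Two graphs may
differ in a single edge, so the responses cannot be clustered, and
pooling them can cancel the dependence on any one covariate.

Our results show that the complexity is governed by the union graph
$\Gamma=G_1\cup\cdots\cup G_m$. When $\Gamma$ has bounded degree, we
construct randomized statistics $f_j$ of a single response with
\[
\bigl|\E(f_j\given X=x)-I(x\in\X_j)\bigr|\le\epsilon\ \text{ for all }x,
\qquad |f_j|\le (m/\epsilon)^{C}.
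\]
They can be found from the responses alone and then used in place of the
unobserved labels. This gives exact recovery of tree partitions in
polynomial time (Theorem~\ref{thm:main}), and polynomial-time learning
of partitions into convex cells (Corollary~\ref{cor:sq}). When each
$G_j$ has bounded degree but $\Gamma$ does not, statistical query
algorithms need complexity $m^{\Omega(\log m)}$, even for constant
parameters on each cell and a nearly uniform design
(Theorem~\ref{thm:lower}).

The exponent $C$ depends only on the degree and regularity bounds, but it
is large. These are results about the complexity of the problem, and we
do not claim that the estimator is practical.

\section{Graph-Valued Regression}

We identify a graph on $\{1,\ldots,p\}$ with its edge set. The graph of
$N_p(\mu,\Sigma)$ consists of the pairs $uv$ with $\Omega_{uv}\ne0$,
where $\Omega=\Sigma^{-1}$. Fix $L\ge1$ and $\kappa\in(0,1]$. We call the
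law \emph{regular} if
\begin{equation}\label{eq:bounds}
\|\mu\|_\infty\le L,\qquad L^{-1}I\preceq\Sigma\preceq LI,
\end{equation}
and $|\Omega_{uv}|\ge\kappa$ for every edge $uv$. We observe independent
copies $(x_1,y_1),\ldots,(x_n,y_n)$ of $(X,Y)$, where
$Y\given X=x\sim N_p(\mu(x),\Sigma(x))$. Three lines of earlier work
bear on this model.

\vskip5pt\noindent
{\bf Parametric and Smoothing Estimators.} One may take the precision
matrix to be linear in $x$ \citep{ZL,LY}, or smooth in a low dimensional
$x$ \citep{ZLW,KPX}. Sparsity of the union graph is a familiar
assumption in this literature. We place neither a parametric form nor a
smoothness condition on $\mu(\cdot)$ and $\Sigma(\cdot)$.

\vskip5pt\noindent
{\bf Partition Estimators.} Globally optimized trees have strong
statistical guarantees \citep{LCLW,MYR,XGT}, but no polynomial-time
algorithm is known for computing them when $d$ and the depth grow.
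Guarantees for greedy trees rest on conditions such as submodularity or
sufficient impurity decrease \citep{SZ,CVFL}, and \citet{TKB} show that
some condition of this kind is necessary. Section~\ref{sec:example}
gives a model that our theorem covers and on which greedy Go-CART sees
no signal.

\vskip5pt\noindent
{\bf Mixture Estimators.} If $X$ is ignored and the parameters are
constant on cells, $Y$ is a mixture of $m$ Gaussians. General methods
for such mixtures have cost at least exponential in $m$ \citep{MV,BS}.
At constant separation, even spherical mixtures require
superpolynomially many samples \citep{RV}. \citet{AHHK} use the union
graph to learn mixtures of discrete graphical models, under rank
conditions and with an isolated node. Closest in technique is
\emph{noisy population recovery}, in which one observes one of $m$
unknown binary strings with its bits flipped independently at a known
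rate \citep{DRWY}. \citet{DST}, building on \citet{LZ}, solved that
problem in polynomial time. Here the strings are edge sets, and the
noise is unknown, dependent across edges, and different at each $x$. To
our knowledge, no polynomial-time guarantee was previously available for
this setting.

\section{Estimation by Graph Scores}

Let $Z\sim N_p(0,I)$ be auxiliary noise, independent of $(X,Y)$.

\begin{definition}
An \emph{$\epsilon$-score} for a property of graphs, over a class of
Gaussian laws, is a bounded function $f(y,z)$ such that
\[
\bigl|\E f(Y,Z)-I(\text{the graph of $Y$ has the property})\bigr|\le\epsilon
\]
whenever the law of $Y$ belongs to the class.
\end{definition}

\subsection{Constructing the Scores}

We outline the construction, which is carried out in the appendix. A
Gaussian density $g$ extends to complex arguments. Along the direction
$t=\mathbf e_u+\mathrm i\,\mathbf e_v$ it satisfies
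\[
g(y+st)=g(y)\exp\bigl(s\ell+s^2\zeta/2\bigr),\qquad
\zeta=\Omega_{vv}-\Omega_{uu}-2\mathrm i\,\Omega_{uv},
\]
with $\ell$ affine in $y$. The number $\zeta$ is real when the edge $uv$
is absent, and is bounded away from the real axis when it is present.
A polynomial in $\zeta$ can therefore approximate the edge indicator. It
yields a differential operator $D$ with $Dg\approx I(uv\in G)\,g$ on a
large ball, and integration by parts turns $D$ into a score.

Doing this separately for $r$ edges would cost $\epsilon^{-O(r)}$, which
is too much because we need $r$ of order $\log m$. We reduce the cost to
$(2^r/\epsilon)^{O(1)}$ by treating all edges of an induced matching of
$\Gamma$ together. A bounded number of such matchings cover $\Gamma$.
To pass from $O(\log m)$ edges to whole graphs, we follow the scheme of
\citet{LZ} and \citet{DST}. Distant graphs are suppressed by hypothesis
tests, and nearby graphs by approximate inclusion--exclusion.

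\subsection{The Algorithm}

Let $\cH$ be a nonempty finite family of subsets of $\X$, called
\emph{splits}. For dyadic trees of resolution $N$ on $[0,1]^d$ we take
the sets $\{x:x_k\le i/N\}$ with $0<i<N$, so that $|\cH|\le dN$. The
algorithm is given $L$, $\kappa$, a degree bound $\Delta$, a probability
bound $\beta$ and a target error $\epsilon$. It draws independent copies
$z_1,\ldots,z_n$ of $Z$. We write $\hat\E$ for the average over the
triples $(x_i,y_i,z_i)$. All scores are those of
Theorem~\ref{thm:score}.

\begin{algo}\label{algo}\leavevmode
\begin{enumerate}
\item \emph{Union graph.} For each vertex $u$, let $A$ and $B$ range
over sets of at most $\Delta$ other vertices. Accept $A$ if, for all $B$
and all $v\in B\setminus A$, the $\beta/5$-score $f$ for the edge $uv$
based on $U=\{u\}\cup A\cup B$ has $\hat\E f<\beta/2$. Take the smallest
accepted set as the neighborhood of $u$.

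\item \emph{List of graphs.} Enumerate the edges found as
$e_1,e_2,\ldots$, and start from the list $\{\emptyset\}$. At stage $t$,
extend each member of the list in both ways, with and without $e_t$.
Build a $\beta/5$-score $f$ for each member of the doubled list, with
$F=\{e_1,\ldots,e_t\}$, and retain those with $\hat\E f\ge\beta/2$. Call
the members of the final list $\hat G_1,\hat G_2,\ldots$

\item \emph{Cells.} Build $(\epsilon\beta^2/2)$-scores $f_j$ for the
graphs $\hat G_j$. For $j<k$, let $h_{jk}$ minimize
\[
\hat\E\bigl[f_j\,I(X\notin h)+f_k\,I(X\in h)\bigr]
\]
over $h\in\cH$, and let $h_{kj}$ be its complement. Set
$\hat\X_j=\bigcap_{k\ne j}h_{jk}$. Output $\hat G(x)=\hat G_j$ on
$\hat\X_j$, and $\hat G_1$ outside these disjoint sets.
\end{enumerate}
The algorithm reports failure if Step 1 does not produce the
neighborhoods of a graph, or if a retained list is empty or longer than
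$1/\beta$.
\end{algo}

Checking a candidate neighborhood against all competitors is an idea of
\citet{BMS} and \citet{MVL}. Step 2 is the extend-and-prune method of
\citet{DRWY}. Step 3 uses scores as unbiased surrogate labels are used
in learning with label noise \citep{NDRT}.

\section{Theoretical Properties}

Throughout, $C$ and $c$ denote positive constants that depend only on
$(\Delta,L,\kappa)$, and $C$ may change from line to line. Running times
count operations on real numbers, normal draws and evaluations of
splits. We take $\epsilon,\beta,\delta\in(0,1/2]$.

\begin{theorem}\label{thm:score}\leavevmode
\begin{enumerate}
\item[(a)] Let $u,v\in U$ with $|U|\le2\Delta+1$. Over the regular laws
in which all neighbors of $u$ lie in $U$, the property $uv\in G$ has an
$\epsilon$-score bounded by $\epsilon^{-C}$. It can be constructed and
evaluated in time $\epsilon^{-C}$.
\item[(b)] Let $\Gamma$ have maximum degree at most $\Delta$, let
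$F\subset\Gamma$, let $\cL$ be a list of at most $m$ subsets of $F$, and
let $G_0\in\cL$. Over the regular laws whose graph satisfies
$G\subset\Gamma$ and $G\cap F\in\cL$, the property $G\cap F=G_0$ has an
$\epsilon$-score bounded by $(m/\epsilon)^C$. It can be constructed and
evaluated in time $p\,(m/\epsilon)^C$.
\end{enumerate}
\end{theorem}

For the regression problem we make the following assumptions. Neither
$\Gamma$ nor $m$ needs to be known.

\begin{assumption}\label{a:model}
For every $x$, the law $N_p(\mu(x),\Sigma(x))$ is regular. Every cell
has $\P(X\in\X_j)\ge\beta$, so that $m\le1/\beta$.
\end{assumption}

\begin{assumption}\label{a:union}
The union graph $\Gamma$ has maximum degree at most $\Delta$.
\end{assumption}

\begin{assumption}\label{a:split}
For any two cells, some $h\in\cH$ contains one and is disjoint from the
other. We take $\cH$ to be closed under complements, which at most
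doubles its size.
\end{assumption}

Assumption~\ref{a:split} holds when the cells are the leaves of a tree
with splits in $\cH$, since we can use the split at the last common
ancestor. It also holds for partitions into grid rectangles that do not
come from a tree. For exact recovery, a split that cuts a cell must do
so detectably.

\begin{assumption}\label{a:cut}
For all $j$ and $h\in\cH$, the set $\X_j\cap h$ is empty or has
probability at least $\beta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:model} and~\ref{a:union} hold and that
\[
n\ge(\beta\epsilon)^{-C}\log(p|\cH|/\delta).
\]
Algorithm~\ref{algo} runs in time
$n\,(p^{2\Delta+1}+|\cH|)\,(\beta\epsilon)^{-C}$, and the following hold
with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The final list is exactly $\{G_1,\ldots,G_m\}$.
\item[(b)] Under Assumption~\ref{a:split},
$\P(\hat G(X)\ne G(X))\le\epsilon$ for a new draw of $X$.
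\item[(c)] Under Assumptions~\ref{a:split} and~\ref{a:cut}, with
$\epsilon=\beta/2$, we have $\hat G(x)=G(x)$ for every $x\in\X$.
\end{enumerate}
\end{theorem}

For example, let the cells be the leaves of a dyadic tree of depth
$O(\log m)$, and let $X$ have a density bounded below by a constant.
Then $1/\beta$ can be taken polynomial in $m$ and $N$. Exact recovery
takes ${\rm poly}(m,N)\log(dp)$ observations and time nearly linear in
$d$.

Part (a) does not use the covariates. It therefore also recovers the
graphs of a mixture of Gaussian graphical models with a bounded-degree
union, from ${\rm poly}(1/\beta)\log p$ observations, although the
components may overlap heavily.

The scores apply beyond trees. A \emph{statistical query} about a random
variable asks for the expectation of a $[-1,1]$-valued function of it,
and may be answered with any error up to a stated tolerance
\citep{Kearns}.

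\begin{corollary}\label{cor:sq}
Under Assumptions~\ref{a:model} and~\ref{a:union}, any $Q$ adaptive
statistical queries about $(X,G(X))$ with tolerance $\eta$ can be
answered from samples of $(X,Y)$, with probability $1-\delta$, in time
polynomial in $Q$, $p$, $1/\beta$, $1/\eta$, $\log(1/\delta)$ and the
cost of evaluating a query. In particular, if the cells are convex and
$X$ has $b$-bit coordinates, then $G(\cdot)$ can be learned to error
$\epsilon$ in time polynomial in $d$, $b$, $p$, $1/\beta$, $1/\epsilon$
and $\log(1/\delta)$.
\end{corollary}

It is natural to hope that sparsity of each $G_j$ would suffice in place
of Assumption~\ref{a:union}. Algorithm~\ref{algo} uses only statistical
queries about $(X,Y)$, and the next theorem rules this out for every
algorithm of that kind.

\begin{theorem}\label{thm:lower}
For infinitely many $m=2^k$ there is a family of models on $[0,1]^d$,
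with $d=m$ and $p\le k$, that has the following properties.
\begin{enumerate}
\item[(a)] The density of $X$ lies between $1/3$ and $3$. The $m$ cells
are the leaves of a dyadic tree of depth $k$ and resolution $N=2$. On
each cell, $Y$ has a fixed centered Gaussian law whose graph has degree
$30$. Assumptions~\ref{a:model}, \ref{a:split} and~\ref{a:cut} hold with
$L=2$, $\kappa=1/150$ and $\beta=1/(6m)$.
\item[(b)] Let a possibly randomized algorithm make at most $m^{k/1000}$
statistical queries about $(X,Y)$ with tolerance $m^{-k/1000}$. Then for
some model in the family and some valid answers, its output satisfies
$\P(\hat G(X)=G(X))=o(1)$.
\end{enumerate}
\end{theorem}

The models in this family differ only in which $k$ covariates are
relevant. Trying all choices takes $m^{O(k)}$ steps, so the lower bound
is tight up to the constant in the exponent. All proofs are in the
appendix.

\section{An Example}\label{sec:example}

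Let $X$ be uniform on $[0,1]^d$, and let $s_i=\pm1$ according as
$x_i>1/2$ or not. Let $Y\in\R^6$ consist of three independent centered
pairs with unit variances and correlations
\[
(1+s_1s_2)/4,\qquad(1+s_1s_3)/4,\qquad(1+s_1s_2s_3)/4 .
\]
Each correlation is $0$ or $1/2$, and together they determine
$(s_1,s_2,s_3)$. There are thus eight graphs, and their cells are the
leaves of a tree of depth three. The union graph is a matching, so
Theorem~\ref{thm:main} recovers the model exactly from $O(\log d)$
observations.

Each of the three products of signs has mean zero given any one
covariate. Both halves of every split of the root therefore have the
same mean and covariance as the root. The Gaussian risk depends only on
these moments, so no split lowers it, and greedy Go-CART run on the
population stops at the root.

\section{Conclusions}

When the union graph has bounded degree, graph-valued regression reduces
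in polynomial time to classification by statistical queries with the
graphs as labels. Tree partitions can then be recovered exactly, with no
model for how the parameters vary inside a cell. When only the
individual graphs are sparse, statistical query algorithms cannot do
essentially better than exhaustive search. We have not determined the
best exponent as a function of $(\Delta,L,\kappa)$. It also remains open
whether the dependence on $1/\beta$ in Theorem~\ref{thm:main}(b) can be
replaced by a dependence on $m$.

\appendix
\section{Proofs of Technical Results}

\subsection{Detecting a Pattern of Edges}

A \emph{frame} is a set $U$ of $q$ vertices together with $J\le2\Delta^2$
edge-disjoint matchings $M_1,\ldots,M_J$ on $U$. Let $S$ be the union of
the matchings and $V$ the set of their endpoints. A Gaussian law
satisfying \eqref{eq:bounds} \emph{fits} the frame if
\begin{enumerate}
\item[(i)] $\Omega_{uw}=0$ whenever $u\in V$ and $w\notin U$;
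\item[(ii)] $\Omega_{uw}=0$ whenever $u$ and $w$ lie in different pairs
of the same matching;
\item[(iii)] for $uv\in S$, either $\Omega_{uv}=0$ or
$|\Omega_{uv}|\ge\kappa$.
\end{enumerate}
Fix a pattern $S'\subset S$. For a fitting law with graph $G$, put
$\iota_i=I(G\cap M_i=S'\cap M_i)$ and
$\iota=\prod_i\iota_i=I(G\cap S=S')$.

Let $g$ be the density of $Y_U$, extended to an entire function on
$\C^U$. Its precision matrix
$\Omega'=\Omega_{UU}-\Omega_{UU^c}\Omega_{U^cU^c}^{-1}\Omega_{U^cU}$ has
spectrum in $[1/L,L]$. By (i), it agrees with $\Omega_{UU}$ in the rows
indexed by $V$.

For $e=uv$ with $u<v$, let $t_e=\mathbf e_u+\mathrm i\,\mathbf e_v$ and
$\partial_e=\partial_u+\mathrm i\,\partial_v$. For a multi-index
$\alpha$ on $S$ and an entire function $\Theta$, define
\[
D^\alpha=\prod_{e}\frac{\partial_e^{2\alpha_e}}{(2\alpha_e-1)!!},
\qquad
\|\Theta\|_a=\sup_{y\in\C^U}|\Theta(y)|\,e^{-a|y|^2},
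\]
where $(-1)!!=1$ and $|y|$ is the Hermitian norm. We write
$|\alpha|=\sum_e\alpha_e$. Transposes carry no conjugation.

\begin{lemma}\label{lem:op}
There is a constant $A\ge1$, depending only on $(\Delta,L,\kappa)$, with
the following property. Given a frame, $S'$ and $K\ge q$, one can
compute in time $e^{CK}$ an operator
$D=\sum_{|\alpha|\le CK}c_\alpha D^\alpha$ with
$\sum|c_\alpha|\le e^{CK}$, such that $\|Dg-\iota g\|_A\le e^{-K}$ for
every law that fits the frame.
\end{lemma}

\begin{proof}
{\bf Step 1: a polynomial for one matching.} Let
\[
\mathcal K_0=\{|\Re\zeta|\le2L,\ |\Im\zeta|\le\kappa/2\},\qquad
\mathcal K_1=\{|\Re\zeta|\le2L,\ \kappa\le|\Im\zeta|\le3L\}.
\]
Their union consists of three disjoint closed rectangles, so its
complement is connected. By Runge's theorem there is a polynomial $\nu$
with $|\nu+1|\le0.1$ on $\mathcal K_0$ and $|\nu-1|\le0.1$ on
$\mathcal K_1$. We fix it once and for all, and amplify it with the
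series for the sign function used by \citet{Sherstov}.

Let $M=M_i$. Put $\sigma_e=1$ for $e\in S'$ and $\sigma_e=-1$ otherwise,
and define
\[
\Phi(w,\zeta)=\prod_{e\in M}\frac12\biggl(1+
\frac{\sigma_e\,\nu(\zeta_e)}{\sqrt{1-w(1-\nu(\zeta_e)^2)}}\biggr)
=\sum_{j\ge0}\Phi_j(\zeta)\,w^j,
\]
using the principal square root. Let
$\zeta\in(\mathcal K_0\cup\mathcal K_1)^M$. Then
$|1-\nu(\zeta_e)^2|\le0.21$, so $\Phi$ is analytic and bounded by $2^q$
on $|w|\le2$. Hence $|\Phi_j(\zeta)|\le2^{q-j}$. At $w=1$ the ratio
$\nu/\sqrt{\nu^2}$ equals $-1$ on $\mathcal K_0$ and $1$ on
$\mathcal K_1$. Thus $\Phi(1,\zeta)$ is the indicator that
$\{e:\zeta_e\in\mathcal K_1\}=S'\cap M$, and
$\psi=\sum_{j\le k}\Phi_j$ is within $2^{q-k}$ of this indicator.

Each $\Phi_j$ is a polynomial of degree at most $(q+2j)\deg\nu$. Let
$b\ge1$ bound the $\ell_1$ norms of the coefficients of $\nu$ and
$1-\nu^2$. This norm is submultiplicative, and $(1-x)^{-1/2}$ has
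positive Taylor coefficients. Evaluating the majorant series at
$w=1/(2b)$ shows that $\Phi_j$ has coefficient norm at most
$(2b)^{q+j}$. For $k\ge q$, the polynomial
$\psi=\sum\psi_\alpha\zeta^\alpha$ therefore has degree at most $Ck$ and
$\sum|\psi_\alpha|\le e^{Ck}$. Define $D_i=\sum\psi_\alpha D^\alpha$,
with a value $k=k_i\ge q$ to be chosen below.

{\bf Step 2: the action of $D_i$ on $g$.} By (ii),
$t_e^T\Omega't_{e'}=0$ for distinct $e,e'\in M$. Hence
\[
g\Bigl(y+\sum_{e\in M}s_et_e\Bigr)
=g(y)\prod_{e\in M}\exp\bigl(s_e\ell_e+s_e^2\zeta_e/2\bigr),
\]
where $\ell_e=-t_e^T\Omega'(y-\mu_U)$ and
$\zeta_e=\Omega_{vv}-\Omega_{uu}-2\mathrm i\,\Omega_{uv}$. Expanding the
exponential gives
\[
\frac{1}{(2a-1)!!}\,\frac{d^{2a}}{ds^{2a}}e^{s\ell+s^2\zeta/2}\Big|_{s=0}
=\sum_{j=0}^a\frac{(2\ell^2)^j}{(2j)!}\,\frac{d^j}{d\zeta^j}\zeta^a ,
\]
and so, by linearity,
\[
D_ig(y)=g(y)\sum_\alpha\partial^\alpha\psi(\zeta)
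\prod_{e\in M}\frac{(2\ell_e^2)^{\alpha_e}}{(2\alpha_e)!}.
\]
By (iii), the disc of radius $\kappa/2$ about $\zeta_e$ lies in
$\mathcal K_1$ if $e\in G$ and in $\mathcal K_0$ otherwise. Thus
$|\psi-\iota_i|\le2^{q-k_i}$ on the polydisc of that radius about
$\zeta$. Cauchy's estimates and the bound $j!/(2j)!\le1/j!$ give
\[
|D_ig(y)-\iota_ig(y)|\le2^{q-k_i}\,|g(y)|\,
\exp\Bigl(\frac4\kappa\sum_{e\in M}|\ell_e|^2\Bigr).
\]
We have $\sum_e|\ell_e|^2\le2L^2|y-\mu_U|^2$,
$|g(y)|\le L^{q/2}e^{L|y-\mu_U|^2/2}$ and
$|y-\mu_U|^2\le2|y|^2+2L^2q$. With $A_0=L+16L^2/\kappa$ and a suitable
constant $C_1$, it follows that
\begin{equation}\label{eq:one}
\|D_ig-\iota_ig\|_{A_0}\le e^{C_1q}\,2^{-k_i}.
\end{equation}

{\bf Step 3: composing the matchings.} Put $A=2^{2\Delta^2}A_0$. Let
$\alpha$ be supported on $M_i$. Apply Cauchy's estimate to
$\Theta(y+\sum s_et_e)$ on the torus $|s_e|=\sqrt{\alpha_e}$. There
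$|y+\sum s_et_e|^2\le2|y|^2+4|\alpha|$. Also
$(2j)!/((2j-1)!!\,j^j)=2^jj!/j^j\le2^j$. We obtain
$\|D^\alpha\Theta\|_{2a}\le(2e^{4a})^{|\alpha|}\|\Theta\|_a$. After
enlarging $C_1$,
\begin{equation}\label{eq:norm}
\|D_i\Theta\|_{2a}\le e^{C_1k_i}\|\Theta\|_a\qquad\text{for all }a\le A.
\end{equation}
Let $D=D_J\cdots D_1$. Then
\[
Dg-\iota g=\sum_{i=1}^J\iota_1\cdots\iota_{i-1}\,
D_J\cdots D_{i+1}(D_ig-\iota_ig).
\]
By \eqref{eq:one} and \eqref{eq:norm}, the $i$th term has
$\|\cdot\|_A$ norm at most $2^{-k_i}e^{C_1(q+k_{i+1}+\cdots+k_J)}$. For
$i=J,J-1,\ldots,1$ in turn, choose
\[
k_i=\bigl\lceil2\{K+\log J+C_1(q+k_{i+1}+\cdots+k_J)\}\bigr\rceil .
\]
Each term is then at most $e^{-K}/J$. Since $J\le2\Delta^2$, every $k_i$
is at most $CK$. The matchings are edge-disjoint, so $D$ has the stated
form and coefficient bound. All polynomials involved have at most $CK$
variables and degree at most $CK$. They have at most $e^{CK}$
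coefficients and can be computed in time $e^{CK}$.
\end{proof}

The next lemma turns $D$ into a statistic. It allows a further factor
$\phi$ that may depend on all $p$ coordinates. Put $\tau_0=1/(8A)$.

\begin{lemma}\label{lem:weight}
Fix $\tau\in(0,\tau_0]$ and let $\tilde Y=Y+\sqrt\tau Z$. Given a frame,
$S'$ and $\epsilon$, one can compute a radius $R$ and a real polynomial
$P$ in $Z_V$ such that $W=I(|\tilde Y_U|\le R)\,P(Z)$ satisfies
\[
\bigl|\E[\phi(\tilde Y)W]-\iota\,\E\phi(\tilde Y)\bigr|\le\epsilon
\]
for every fitting law and every measurable $\phi:\R^p\to[0,1]$. Both
$\E P(Z)^2$ and the time to compute and evaluate $W$ are at most
$(2^q/\epsilon)^C$, where $C$ may also depend on $\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:bounds} and the chi-square tail bound, we can take
$R^2=C(q+\log(1/\epsilon))$ so that $\P(|\tilde Y_U|>R)\le\epsilon/2$.
Apply Lemma~\ref{lem:op} with $K=(2A+1)R^2+q+\log(2/\epsilon)$. Write
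$D=\sum_\gamma d_\gamma\partial^\gamma$ in terms of ordinary partial
derivatives, and let
\[
P_0(z)=\sum_\gamma d_\gamma\,\tau^{-|\gamma|/2}\,{\rm He}_\gamma(z),
\]
where ${\rm He}_\gamma$ is the Hermite polynomial with
$\E\,{\rm He}_\gamma(Z)^2=\gamma!$. We prove the claims for $P_0$. They
then hold for $P=\Re P_0$.

Let $h(y)=\phi(y)I(|y_U|\le R)$ and $h_\tau(y)=\E h(y+\sqrt\tau Z)$.
Differentiating the Gaussian kernel shows that $h_\tau$ has bounded
derivatives of every order, and that
$\E[h(y+\sqrt\tau Z)P_0(Z)]=Dh_\tau(y)$. The density of $Y$ is
$g(y_U)\,g_*(y_{U^c}\given y_U)$. By (i), the conditional density $g_*$
does not depend on $y_V$. Since $D$ acts only on $y_V$ and has only
terms of even order, integration by parts gives
\[
\E[h(\tilde Y)P_0(Z)]-\iota\,\E h(\tilde Y)
=\int h_\tau(y)\,g_*(y_{U^c}\given y_U)\,(Dg-\iota g)(y_U)\,dy .
\]
Use $0\le h_\tau(y)\le\P(|y_U+\sqrt\tau Z_U|\le R)$ and integrate out
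$y_{U^c}$. The modulus of the right side is at most
\[
e^{-K}\int_{|v|\le R}\E\,e^{A|v-\sqrt\tau Z_U|^2}\,dv
\le e^{-K}\,\pi^{q/2}e^{R^2}\,e^{2AR^2}(1-4A\tau)^{-q/2}\le\epsilon/2 .
\]
Here the volume of the ball was bounded by $\int e^{R^2-|v|^2}dv$, and
we used $(2\pi)^{q/2}\le e^q$. Since
$|\E h(\tilde Y)-\E\phi(\tilde Y)|\le\epsilon/2$, the first claim
follows.

For the second moment, expand $\prod_e\partial_e^{2\alpha_e}$ into
monomials $\partial^\gamma$. Their coefficients have total modulus at
most $4^{|\alpha|}$, and $|\gamma|=2|\alpha|$. Each vertex lies in at
most $J$ pairs, so $\gamma!\le J^{2|\alpha|}\prod_e(2\alpha_e)!$. Also
$\sqrt{(2j)!}/(2j-1)!!\le2^j$. Therefore
\[
(\E|P_0(Z)|^2)^{1/2}\le\sum_\alpha|c_\alpha|(8J/\tau)^{|\alpha|}\le e^{CK}.
\]
As $K\le C(q+\log(1/\epsilon))$, the stated bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}

If $\E f^2\le B$, then clipping $f$ to $[-B/\epsilon,B/\epsilon]$ changes
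its mean by at most $\epsilon$. After halving $\epsilon$, it thus
suffices to bound second moments.

For part (a), all neighbors of $u$ lie in $U$, so the precision matrix
of $Y_U$ has $uv$ entry $\Omega_{uv}$. The law of $Y_U$, regarded as the
whole response, therefore fits the frame on $U$ with the single pair
$uv$. Apply Lemma~\ref{lem:weight} with $\phi=1$ and $\tau=\tau_0$.

For part (b), color the edges of $\Gamma$ greedily so that two edges of
the same color neither share a vertex nor are joined by an edge. Each
edge conflicts with at most $2\Delta(\Delta-1)$ others, so $2\Delta^2$
colors suffice. For nonempty $S\subset\Gamma$, let $U_S$ consist of the
endpoints of $S$ and their neighbors in $\Gamma$, so that
$|U_S|\le2\Delta|S|$. The set $U_S$ and the color classes of $S$ form a
frame, and every regular law with $G\subset\Gamma$ fits it.

For $G'\in\cL$, let $B(G')=G'\mathbin{\triangle}G_0$. Let $r$ be a large
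integer, chosen below. Call $G'$ \emph{near} if $|B(G')|\le r$ and
\emph{far} otherwise.

{\bf Step 1: far graphs.} For $e\in\Gamma$, take the weight $W$ of
Lemma~\ref{lem:weight} with $S=S'=\{e\}$, $\tau=\tau_0$ and
$\epsilon=1/10$. Then $\E(W\given Y=y)$ is a continuous function of
$y_{U_{\{e\}}}$, and by the Cauchy--Schwarz inequality it vanishes at
infinity. Let $T_e$ be a continuous, compactly supported, piecewise
linear function uniformly within $1/10$ of it. Up to relabeling the
coordinates, at most $2\Delta$ such functions are needed. They can be
fixed in advance, with a common Lipschitz constant $\Lambda$.

Now fix a constant $\tau\le\tau_0$ with
$\Lambda\sqrt{2\Delta\tau}\le1/20$, and use it for $\tilde Y$ in the
rest of the proof. Then
\[
|\E T_e(\tilde Y)-I(e\in G)|\le1/4 .
\]
Let $T_e^0=T_e$ if $e\notin G_0$, and $T_e^0=1-T_e$ otherwise. For far
$G'$, let $T_{G'}$ be the average of $T_e^0$ over $e\in B(G')$. The mean
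of $T_{G'}(\tilde Y)$ is at most $1/4$ when $G\cap F=G_0$, and at least
$3/4$ when $G\cap F=G'$.

A vertex lies in at most $\Delta^2$ of the sets $U_{\{e\}}$, so $T_{G'}$
has Lipschitz constant at most $\Lambda\Delta/\sqrt r$. The covariance
of $\tilde Y$ is at most $(L+1)I$. By Gaussian concentration,
$T_{G'}(\tilde Y)$ deviates from its mean by $1/4$ in a given direction
with probability at most $e^{-cr}$, where
$c=1/(32(L+1)\Lambda^2\Delta^2)$. Define
\[
\phi(y)=I\bigl(T_{G'}(y)\le1/2\text{ for every far }G'\in\cL\bigr).
\]
Then
\begin{equation}\label{eq:far}
\E\phi(\tilde Y)\ge1-me^{-cr}\ \text{ if }G\cap F=G_0,\qquad
\E\phi(\tilde Y)\le e^{-cr}\ \text{ if $G\cap F$ is far}.
\end{equation}

{\bf Step 2: near graphs.} Fix a constant $\lambda\in(0,1/4)$ so small
that
\[
2\lambda\log(e/\lambda)\le c/2,\qquad
2\lambda^4\log(e/\lambda^4)\le\lambda^3/4 .
\]
Put $a=\lceil\lambda^4r\rceil$ and $b=\lceil\lambda r\rceil$. As in
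\citet{KLS}, consider
\[
Q(t)=\prod_{i=1}^a\Bigl(1-\frac ti\Bigr)\cdot
\frac{{\rm Ch}_b(1+(a-t)/r)}{{\rm Ch}_b(1+a/r)},
\]
where ${\rm Ch}_b$ is the Chebyshev polynomial of degree $b$. Then
$Q(0)=1$, and $Q$ vanishes at $1,\ldots,a$. For integers $a<t\le r$, the
product has modulus $\binom{t-1}{a}\le(er/a)^a$, and the Chebyshev
numerator has modulus at most one. The denominator is at least
$\frac12(1+\sqrt{2a/r})^b\ge\frac12e^{\lambda^3r/2}$. Once $r$ exceeds a
constant, it follows that $\deg Q\le2\lambda r$ and
\[
|Q(t)|\le2e^{-\lambda^3r/4}\le1\qquad\text{for }t=1,\ldots,r .
\]
Write $Q(t)=\sum_jq_j\binom tj$. The coefficient $q_j$ is the $j$th
forward difference of $Q$ at zero, so $|q_j|\le2^j$.

Let $\cS$ be the family of sets of size at most $\deg Q$ that are
contained in $B(G')$ for some near $G'\in\cL$. Define
\[
\Pi(G')=\sum_{S\in\cS}q_{|S|}\,I(S\subset B(G')).
\]
For near $G'\in\cL$ we have $\Pi(G')=Q(|B(G')|)$. For every $G'\in\cL$,
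\begin{equation}\label{eq:mass}
|\Pi(G')|\le\sum_{S\in\cS}|q_{|S|}|
\le m\sum_{j\le2\lambda r}2^j\binom rj
\le m(e/\lambda)^{2\lambda r}\le me^{cr/2}.
\end{equation}

{\bf Step 3: the score.} For $S\subset F$, the event
$S\subset B(G\cap F)$ is the pattern $G\cap S=S\setminus G_0$. Let $W_S$
be the weight of Lemma~\ref{lem:weight} for this pattern, with accuracy
$e^{-cr}$, and let $W_\emptyset=1$. Put
\[
f=\phi(\tilde Y)\sum_{S\in\cS}q_{|S|}W_S .
\]
By Lemma~\ref{lem:weight} and \eqref{eq:mass}, $\E f$ is within
$me^{-cr/2}$ of $\Pi(G\cap F)\,\E\phi(\tilde Y)$. There are three cases
for this product.
\begin{itemize}
\item If $G\cap F=G_0$, it is within $me^{-cr}$ of one, by
\eqref{eq:far}.
\item If $G\cap F$ is another near graph, its modulus is at most
$2e^{-\lambda^3r/4}$.
\item If $G\cap F$ is far, its modulus is at most $me^{-cr/2}$, by
\eqref{eq:far} and \eqref{eq:mass}.
\end{itemize}
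Taking $r=\lceil C\log(m/\epsilon)\rceil$ makes the bias at most
$\epsilon$. Since $|U_S|\le2\Delta r$, each weight has second moment and
cost at most $e^{Cr}$. There are at most $m2^r$ weights, and $\phi$ can
be evaluated in time $Cmp$. Hence $\E f^2\le(m/\epsilon)^C$, and the
time bound follows. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sq}}

Consider the averages that Algorithm~\ref{algo} computes when all its
earlier decisions in Steps 1 and 2 are correct. The scores are
deterministic functions of their inputs, so this is a fixed collection
of averages of independent variables. It has at most
$C(p^{2\Delta+1}+mp+m^2|\cH|)$ members, and the summands are bounded by
$(\beta\epsilon)^{-C}$. By Hoeffding's inequality, with probability at
least $1-\delta$ they are all within $\epsilon\beta^2/2\le\beta/5$ of
their means. We work on this event.

In Step 1, suppose that $A$ contains the neighborhood of $u$ in
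$\Gamma$. Then every score tested is valid, and concerns an edge that is
never present. Its average is at most $2\beta/5$, so $A$ is accepted.
Suppose instead that $A$ omits a neighbor $v$, and take $B$ to be the
true neighborhood. This score is valid too, and
$\P(uv\in G(X))\ge\beta$. Its average is at least $3\beta/5$, so $A$ is
rejected. Thus Step 1 returns $\Gamma$.

In Step 2, suppose inductively that the list before stage $t$ consists
of the sets $G_j\cap\{e_1,\ldots,e_{t-1}\}$. The doubled list has at
most $2m$ members and contains every $G_j\cap F$, so
Theorem~\ref{thm:score}(b) applies at every $x$. Each candidate has
probability zero or at least $\beta$, and the threshold $\beta/2$
retains exactly the latter. This proves (a). We index the list so that
$\hat G_j=G_j$.

In Step 3, let
$R_{jk}(h)=\P(X\in\X_j\setminus h)+\P(X\in\X_k\cap h)$. The empirical
criterion has bias at most $\epsilon\beta^2/2$, so it is within
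$\epsilon\beta^2$ of $R_{jk}(h)$ for all $h$. By
Assumption~\ref{a:split}, $\min_hR_{jk}(h)=0$. Therefore
$R_{jk}(h_{jk})\le2\epsilon\beta^2$. A point of $\X_j$ can be
misclassified only if it lies outside some $h_{jk}$. The error is thus
at most $\binom m2\,2\epsilon\beta^2\le\epsilon$, which proves (b).

Under Assumption~\ref{a:cut}, the bound $R_{jk}(h_{jk})<\beta$ forces
both $\X_j\setminus h_{jk}$ and $\X_k\cap h_{jk}$ to be empty. Hence
$\X_j\subset\hat\X_j$ for all $j$. The sets $\hat\X_j$ are disjoint and
the cells cover $\X$, so $\hat\X_j=\X_j$. This proves (c). The running
time follows by counting the scores and using the costs in
Theorem~\ref{thm:score}.

For the corollary, run Steps 1 and 2 and build $\eta/(2m)$-scores $f_j$.
Answer a query $\varphi(x,G)$ by averaging
$\sum_jf_j(Y,Z)\varphi(X,G_j)$ over a fresh sample. The bias is at most
$\eta/2$ and the summands are bounded by $(m/\eta)^C$, so Hoeffding's
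inequality gives the first claim.

For the second claim we use the theorem of \citet{BFKV}: under every
distribution on $b$-bit points in $\R^d$, halfspaces can be learned to
error $\epsilon$ from statistical queries, with time and inverse
tolerance polynomial in $d$, $b$ and $1/\epsilon$. The $b$-bit points of
two disjoint convex cells have disjoint compact convex hulls, so a
hyperplane strictly separates them. Queries conditional on
$G(X)\in\{G_j,G_k\}$ can be simulated, because this event has
probability at least $\beta$. Learn a classifier for each pair to error
$\epsilon/m^2$, and predict the graph that wins all its comparisons, if
there is one. The total error is at most $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof exploits the fact that sparse graphs far outnumber low order
moments. Counting of this kind is used by \citet{RV}, and moment
matching is used for statistical query bounds by \citet{DKS}. All limits
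are as $p\to\infty$ along multiples of $31$.

{\bf Step 1: many graphs and few moments.} Divide the vertices into $31$
equal groups. Let $\cG$ consist of all graphs formed by placing a
perfect matching between each pair of groups. These graphs have degree
$30$, and
\[
|\cG|=((p/31)!)^{465}=p^{(15-o(1))p}.
\]
Give $G\in\cG$ the centered Gaussian law with precision matrix
$I+A_G/150$, where $A_G$ is the adjacency matrix. This law is regular
with $L=2$ and $\kappa=1/150$, and $\|\Sigma_G-I\|\le1/4$. Let $\ell_G$
be its density with respect to $\gamma=N_p(0,I)$.

For a univariate variance $1+\theta$, the corresponding density is
$\sum_j(\theta/2)^j{\rm He}_{2j}/j!$, and its term of degree $2j$ has
squared norm at most $\theta^{2j}$. Diagonalizing $\Sigma_G$, we find
that the Hermite components $\ell_G^{(j)}$ satisfy
\[
\sum_j2^j\|\ell_G^{(j)}\|_{L^2(\gamma)}^2\le(4/3)^p\le2^p .
\]
Let $\psi_G$ be the projection of $\ell_G$ on the polynomials of degree
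at most $p^3$, and put $\eta=2^{-p^3/4}$. Then $\|\ell_G\|^2\le2^p$ and
$\|\ell_G-\psi_G\|\le\eta$. We regard $\psi_G$ as a vector in a
Euclidean space of dimension
$D_0=\binom{p^3+p}{p}\le p^{(2+o(1))p}$.

{\bf Step 2: removing outlying graphs.} We trim as in \citet{DV}. For
$\cG'\subset\cG$, let
\[
B(\cG')=\eta^2I+|\cG|^{-1}\sum_{G\in\cG'}\psi_G\psi_G^T,
\qquad D_1=2D_0\log(2^{p+1}/\eta^2).
\]
Starting from $\cG'=\cG$, repeatedly delete a graph with
$\psi_G^TB(\cG')^{-1}\psi_G>D_1$, until none remains. Each deletion
multiplies the determinant by less than $e^{-D_1/|\cG|}$. Since
$\eta^2I\preceq B(\cG')\preceq2^{p+1}I$ throughout, at most $|\cG|/2$
graphs are deleted.

For the final $\cG'$, put $\rho=|\cG|/|\cG'|\in[1,2]$, $B=\rho B(\cG')$
and $u_G=B^{-1/2}\psi_G$. Then $|u_G|^2\le D_1$ on $\cG'$, and the
average of $u_Gu_G^T$ over $\cG'$ is $I-\rho\eta^2B^{-1}$.

{\bf Step 3: assigning graphs to leaves.} Let
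$k=\lceil7p\log_2p\rceil$, $m=2^k$ and $t=\lfloor k/100\rfloor$. For
$s\in\{\pm1\}^k$, let $\chi(s)$ be the vector of monomials
$s_T=\prod_{i\in T}s_i$ with $1\le|T|\le t$. It has at most $2^{k/8}$
entries. Draw graphs $G_s$ independently and uniformly from $\cG'$, and
put $\Psi_s=\chi(s)\otimes u_{G_s}$. Then
\[
|\Psi_s|^2\le D_2:=2^{k/8}D_1\le p^{(23/8+o(1))p}.
\]
Let $\bar\Psi=\avg_s\Psi_s$, $H=\avg_s\Psi_s\Psi_s^T$ and
$\Xi=I\otimes\rho\eta^2B^{-1}$. Orthonormality of the monomials gives
$\E\bar\Psi=0$ and $\E H=I-\Xi$. By independence,
\[
\E|\bar\Psi|^2\le D_2/m,\qquad\E\|H+\Xi-I\|_F^2\le D_2^2/m .
\]
Both $D_2^2/m$ and $m^2/|\cG'|$ tend to zero. For large $p$ we can
therefore fix an assignment in which the $G_s$ are distinct,
$\|H+\Xi-I\|\le1/2$, and $|\bar\Psi|\le1/(4\sqrt{D_2})$.

Put $a=(H+\Xi)^{-1}\bar\Psi$ and $w_0(s)=1-\Psi_s^Ta$. Then
$|a|\le1/(2\sqrt{D_2})$, so $w_0(s)\in[1/2,3/2]$. Moreover
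$\avg_sw_0(s)\Psi_s=\bar\Psi-Ha=\Xi a$. Multiplying by
$I\otimes B^{1/2}$ and using $B\succeq\rho\eta^2I$, we get
\[
\bigl|\avg_sw_0(s)\,\chi(s)\otimes\psi_{G_s}\bigr|
\le\sqrt\rho\,\eta\,|a|\le\eta .
\]
Let $w=w_0/\avg w_0$, which takes values in $[1/3,3]$, and expand
$w(s)\ell_{G_s}(y)=\sum_Ts_TF_T(y)$. The last display, Parseval's
identity and the bound $\|\ell_G-\psi_G\|\le\eta$ give
\begin{equation}\label{eq:low}
\Bigl(\sum_{1\le|T|\le t}\|F_T\|^2\Bigr)^{1/2}\le5\eta,
\qquad\sum_T\|F_T\|^2\le9\cdot2^p .
\end{equation}

{\bf Step 4: hiding the relevant covariates.} Let $d=m$, and let
$\xi_i(x)=\pm1$ according as $x_i>1/2$ or not. For an injection
$\pi:\{1,\ldots,k\}\to\{1,\ldots,d\}$, put
$s(x)=(\xi_{\pi(1)},\ldots,\xi_{\pi(k)})$. The model $\P_\pi$ has density
$w(s(x))\ell_{G_{s(x)}}(y)$ with respect to $dx\times\gamma$. These
models satisfy part (a). Let $\P_0$ be the law with density
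$F_\emptyset(y)$.

Consider a query $\varphi$. The densities depend on $x$ only through
$\xi$, so we may replace $\varphi$ by its average given $(\xi,y)$ under
$dx\times\gamma$. Write this as $\sum_A\xi_A\varphi_A(y)$, where
$\sum_A\|\varphi_A\|^2\le1$. By \eqref{eq:low} and the Cauchy--Schwarz
inequality,
\[
|\E_\pi\varphi-\E_0\varphi|
=\Bigl|\sum_{T\ne\emptyset}\langle\varphi_{\pi(T)},F_T\rangle\Bigr|
\le5\eta+3\cdot2^{p/2}\Bigl(\sum_{|T|>t}\|\varphi_{\pi(T)}\|^2\Bigr)^{1/2}.
\]
For uniformly random $\pi$, the last sum has mean at most
$(k/d)^{t+1}\le2^{-k^2/200}$. Since $k^2=o(p^3)$, the term $5\eta$ is
less than half the tolerance $2^{-k^2/1000}$. By Markov's inequality,
$\E_0\varphi$ is a valid answer under $\P_\pi$ except with probability
at most $36\cdot2^{p-3k^2/1000}$.

Let the oracle answer $\E_0\varphi$ whenever this is valid. Fix the
random choices of the algorithm, and let $\hat G_0$ be its output when
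every answer is $\E_0\varphi$. A union bound over its $2^{k^2/1000}$
queries shows that it outputs $\hat G_0$ for all but an $o(1)$ fraction
of the injections $\pi$.

Finally, outside a set of $x$ of measure $o(1)$, the vector $\xi(x)$ has
at most $0.6d$ entries of either sign. For such $x$, the equality
$\hat G_0(x)=G_{s(x)}$ prescribes all of $s(x)$, because the graphs are
distinct. This has probability at most $(0.6d/(d-k))^k=o(1)$ over $\pi$.
As $w\le3$, the accuracy of the algorithm, averaged over $\pi$ and its
own random choices, is $o(1)$. Some $\pi$ therefore satisfies part (b).
\qed

\end{document}
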